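# Extreme quantile estimation without regular variation, at most sample sizes and extrapolation depths

Claude

*Autonomous unpublished manuscript*

**Abstract**

We propose an explicit estimator, with no tuning parameter, of the quantile exceeded with probability $e^{-h}/n$, based on $n$ independent copies of a positive random variable. For every distribution, on average over $\ln n\in[T,2T]$, the number of depths $h=1,2,4,\dots\le T$ at which its relative error on the logarithmic scale exceeds $\eta$ is at most $C(1+\mathcal E_T)/\eta^2$. Here $C$ is an absolute constant and $\mathcal E_T$ is an entropy of the log-spacings of the quantile function. No estimator improves on this order in the worst case. Consequently, the regular variation assumed in the log-generalized Weibull-tail model can be replaced by a condition on the order of growth alone, at the price of a proportion of sample sizes and depths which vanishes on the logarithmic scale. On multiplicative neighbourhoods of any smooth tail of that model, the same estimator attains the exact asymptotic minimax risk, integrated over depths and averaged over sample sizes.

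**Keywords:** Extreme quantiles, Extrapolation, Log-generalized Weibull tail, Minimax risk, Quantitative differentiation.

**AMS subject classification:** 62G32, 62G20, 62C20.

## 1 Introduction

Let $X$ be a positive random variable, $S$ its survival function and $Q(\beta):=\inf\{x;\ S(x)\le\beta\}$ its quantile function. Given $n$ independent copies of $X$, we wish to estimate $Q(\beta)$ when $\beta$ is much smaller than $1/n$, as is required for return levels of floods or of large losses. Throughout the paper we write
$$\beta=e^{-h}/n$$
and call $h>0$ the *depth* of the extrapolation.

Such a quantile typically lies beyond all the observations, and consistency theorems reach it through a limit relation on the tail. The classical theory assumes that $Q(1/\cdot)$ is of extended regular variation, see [7, Chapter 4]. De Valk [10] placed this assumption on $V(y):=\ln Q(e^{-y})$ instead, which gives access to depths of order $\ln n$. Asymptotically normal estimators for his model were built by de Valk and Cai [11] and by Albert, Dutfoy, Gardes and Girard [1], under further conditions on rates of convergence. All these results suppose that the shape of the tail stabilizes, which no finite sample can confirm. One may therefore ask how much of the ability to extrapolate is owed to this supposition.

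We show that, for most sample sizes and most depths up to order $\ln n$, it is not needed for consistency on the logarithmic scale. Monotonicity of $V$ and a crude control of its increments already force inequalities of Potter type at most locations and scales. We determine the optimal order of the number of exceptions, and we find the weighting of the order statistics which is asymptotically minimax. The averaging over sample sizes and depths cannot be avoided, and the range of depths cannot be enlarged by more than a constant factor.

Several ideas come from other fields. That a function cannot be far from affine at many scales is a classical principle of harmonic analysis [3, 8]. Its connection with the ratio of arithmetic to geometric means goes back to the study of weights in [6]. In learning theory, Drucker [4] showed that the future average of an arbitrary bounded sequence can be predicted at a random time and horizon. Qiao and Valiant [9] found the optimal order of the error by a construction on a binary tree, and showed that neither the time nor the horizon can be fixed. Our weights are derived from the prediction kernel of log-correlated noise in [5]. To our knowledge, the use of these ideas for extrapolation beyond a sample is new, as are the entropy bound for arbitrary distributions, its optimality and the exact minimax constant.

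### 1.1 Tail model

The function $V$ is nondecreasing and left-continuous on $(0,\infty)$, and $X$ is distributed as $\exp V(E)$ with $E$ standard exponential. The log-generalized Weibull-tail model requires that, for some $\theta\in\mathbb R$ and some positive function $a$,
$$\lim_{y\to\infty}\frac{V(ty)-V(y)}{a(y)}=\int_1^t u^{\theta-1}du\quad\text{for all }t>0. \tag{1}$$
Its smooth form, used in [1, 10], is

**(A1)** $V$ is differentiable and $V'$ is regularly varying with index $\theta-1$.

We shall replace it by a condition which retains only the order of growth:

**(A0)** There exist $r_0>0$ and $\theta\in\mathbb R$ such that $V(y+r_0)-V(y)=y^{\theta-1+o(1)}$ as $y\to\infty$.

Our main inequality needs neither condition. It is expressed through the following quantity. Let $T\ge1$. Divide $[T/4,4T]$ into $m$ intervals of common length $r=15T/(4m)$, and let $\Delta_1,\dots,\Delta_m$ be the increments of $V$ over them. The *entropy* of the tail is
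$$\mathcal E_T:=\min_{1\le m\le 15T/4}\left\{\ln\Big(\frac1m\sum_{i=1}^m\Delta_i\Big)-\frac1m\sum_{i=1}^m\ln\Delta_i+\ln r\right\}\in[0,\infty], \tag{2}$$
the expression in braces being infinite if some $\Delta_i$ vanishes. For given $m$, it depends on the sizes of the increments and not on their order. It therefore allows oscillations at every frequency.

### 1.2 Properties and examples

**Lemma 1** *Under* **(A0)**, *$\mathcal E_T=o(\ln T)$ as $T\to\infty$. If $V(y+r_0)-V(y)$ eventually lies between two positive multiples of a regularly varying function, then $\mathcal E_T=O(1)$.*

**Example 1** The entropy is $O(1)$ in each of the following cases.

(i) **(A1)** holds, whatever $\theta$. This covers the Gaussian, Gamma, lognormal, Burr, super-heavy and finite endpoint examples of [1].

(ii) The distribution is in the Fréchet domain of attraction, or is geometric, or is the St Petersburg distribution.

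(iii) The hazard rate eventually lies between two positive multiples of $x^{\alpha-1}$, where $\alpha\ge0$, and is otherwise arbitrary.

(iv) $V(y)=3y+\sin y+y\sin(\ln y)$. This distribution does not satisfy (1) and belongs to no domain of attraction.

### 1.3 Outline

The estimator and the accuracy criterion are defined in Section 2. Upper bounds, lower bounds and the exact minimax risk are stated in Section 3. All proofs are collected in Section 4.

## 2 Inference

Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics. For $t>0$, introduce the probability density $p$ and the weight function $w$:
$$p(t):=\frac1{\pi\sqrt t\,(1+t)},\qquad w(t):=\int_t^\infty\frac{p(u)}u\,du=\frac2\pi\Big(\frac1{\sqrt t}-\arctan\frac1{\sqrt t}\Big). \tag{3}$$

**The estimator.** We estimate $Q(\beta)$ by
$$\hat Q_n(\beta):=X_{n,n}\prod_{i=1}^{\lfloor\sqrt n\rfloor-1}\left(\frac{X_{n-i+1,n}}{X_{n-i,n}}\right)^{w(\ln(i+1)/h)}. \tag{4}$$
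This estimator is monotone in $\beta$ and involves no estimate of $\theta$. To interpret it, let $Z(s):=\ln X_{n,n}-\ln X_{n-\lfloor e^s\rfloor+1,n}$ and $L:=\frac12\ln n$. Then $Z$ vanishes on $[0,\ln2)$ and
$$\ln\hat Q_n(\beta)=\ln X_{n,n}+\int_0^\infty Z(ht\wedge L)\,\frac{p(t)}t\,dt. \tag{5}$$
The Pareto quantile plot is thus prolonged with an average of its chord slopes $Z(ht)/(ht)$, taken over distances comparable with the depth. In contrast, the Hill statistic averages the slope over a distance of order one. For $V(y)=2y+\sin y$, its population value at level $e^{-y}$ is $2+(\cos y-\sin y)/2$, which does not converge to the relevant slope $2$.

**Accuracy.** A number $q>0$ is called *$\eta$-accurate* for $Q(\beta)$ if
$$\Big|\ln\frac q{Q(\beta)}\Big|\le\eta\,\ln\frac{Q(\beta)}{Q(1/n)}\qquad\text{and}\qquad\beta e^{-\eta h}\le S(q)\le\beta e^{\eta h}. \tag{6}$$
Both errors are measured relative to the distance travelled beyond the sample. In particular, if $Q(1/n)<Q(\beta)$, then $Q(1/n)$ is not $\eta$-accurate for any $\eta<1$. With $\eta\to0$, the second requirement implies the criterion $\ln S(q)/\ln\beta\to1$ used in [10] for continuous distributions. It is stronger when $h=o(\ln n)$.

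**Averaging.** The symbols $\mathbb P_T$ and $\mathbb E_T$ indicate that the sample size is $n=\lceil e^Y\rceil$, where $Y$ is uniform on $[T,2T]$ and independent of the observations. A *dyadic grid* is a set $\mathcal H=\{h_0,2h_0,4h_0,\dots\}\cap[1,T]$ with $h_0\in[1,2)$. It contains about $\log_2T$ depths. Unless otherwise stated, $C$ denotes an absolute constant whose value may change.

## 3 Main results

### 3.1 Quantile estimation: Arbitrary distributions

**Theorem 1** *For every distribution on $(0,\infty)$, every $T\ge1$, every dyadic grid $\mathcal H$ and every $\eta\in(0,1)$,*
$$\sum_{h\in\mathcal H}\mathbb P_T\big(\hat Q_n(\beta)\text{ is not }\eta\text{-accurate}\big)\le C\,\frac{1+\mathcal E_T}{\eta^2}. \tag{7}$$

For all the distributions of Example 1, the expected number of failures thus stays bounded while the number of depths tends to infinity. The count includes the polynomially small levels obtained with $h=T,T/2,T/4,\dots$, for which $\beta$ is of the form $n^{-\tau}$ with $1<\tau\le2$.

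The entropy disappears if the error is also allowed to be small relative to the mean slope $\gamma_T:=[V(4T)-V(T/4)]/T$.

**Theorem 2** *In the setting of Theorem 1, for every positive $\gamma\ge\gamma_T$,*
$$\sum_{h\in\mathcal H}\mathbb P_T\left(\Big|\ln\frac{\hat Q_n(\beta)}{Q(\beta)}\Big|>\eta\Big[\ln\frac{Q(\beta)}{Q(1/n)}+\gamma h\Big]\right)\le\frac C{\eta^2}.$$

Consistency at most sample sizes and depths follows.

**Corollary 1** *Let $h=T^U$, where $U$ is uniform on $(0,1)$ and independent of $n$ and of the observations. The following hold under $\mathbb P_T$ as $T\to\infty$.*

*(i) Under* **(A0)**, *and more generally if $\mathcal E_T=o(\ln T)$,*
$$\frac{\ln[\hat Q_n(\beta)/Q(1/n)]}{\ln[Q(\beta)/Q(1/n)]}\xrightarrow{\mathbb P}1\qquad\text{and}\qquad\frac{\ln[nS(\hat Q_n(\beta))]}{\ln(n\beta)}\xrightarrow{\mathbb P}1.$$
*In both cases the error is $O_{\mathbb P}\big(\sqrt{(1+\mathcal E_T)/\ln T}\big)$.*

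*(ii) If $\mathbb E(X^\alpha)<\infty$ for some $\alpha>0$, then, with no other assumption,*
$$\ln[\hat Q_n(\beta)/Q(\beta)]=O_{\mathbb P}\big(h/\sqrt{\ln T}\big).$$

Since $\ln T\sim\ln\ln n$, these rates are slow, and no claim is made about small samples. Paragraphs 3.2 and 3.3 show that the slowness belongs to the problem.

Theorem 1 rests on a deterministic statement, which plays the role held by Potter's bounds in regular variation theory. Let $M(t):=\max(t,1/t)^{1/8}$. Say that $(y,h)$ is *$\varepsilon$-regular* if there exists $g>0$ such that
$$|V(v)-V(u)-g(v-u)|\le\varepsilon\,g\,s\,M(s/h) \tag{8}$$
for all $s\ge h^{1/4}$ and all $u,v\in[y-s,y+s]\cap[T/4,4T]$.

**Proposition 1** *For every nondecreasing left-continuous $V$, every $T\ge1$, every dyadic grid $\mathcal H$ and every $\varepsilon\in(0,1)$,*
$$\frac1T\int_T^{2T}\#\{h\in\mathcal H;\ (y,h)\text{ is not }\varepsilon\text{-regular}\}\,dy\le C\,\frac{1+\mathcal E_T}{\varepsilon^2}.$$

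### 3.2 Quantile estimation: Lower bounds

Below, an estimator $\tilde Q_n(\beta)$ is any positive measurable function of $T$, $n$, $h$ and the sample.

**Theorem 3** *Let $0<\eta\le1/400$ and let $\tilde Q$ be any estimator.*

*(i) For every $T\ge16$, every dyadic grid $\mathcal H$ and every $\mathcal H'\subset\mathcal H\cap[4,T/4]$, there is a distribution with $\mathcal E_T\le1+C\eta^2\,\#\mathcal H'$ such that*
$$\sum_{h\in\mathcal H'}\mathbb P_T\big(\tilde Q_n(\beta)\text{ is not }\eta\text{-accurate}\big)\ge\frac{\#\mathcal H'}{128}.$$

*(ii) There is a distribution with $\mathbb E(X^{1/3})<\infty$ and*
$$|\ln[V(y+1)-V(y)]|\le400\,\eta\ln(y+1)\quad\text{for all }y>0,$$
*such that, with $h=T^U$ as in Corollary 1,*
$$\limsup_{T\to\infty}\mathbb P_T\big(\tilde Q_n(\beta)\text{ is not }\eta\text{-accurate}\big)\ge\frac1{128}.$$

Combining (i) with Theorem 1, for $A\ge2$, $\eta\le1/400$ and large $T$, the minimax expected number of failures over the class $\{\mathcal E_T\le A\}$ is of exact order
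$$\min(A/\eta^2,\ \ln T).$$
Taking a single depth in $\mathcal H'$ shows that any prescribed depth in $[4,T/4]$ may be exceptional. Part (ii) shows that the $o(1)$ in **(A0)** cannot be replaced by a term bounded by a small constant. It also shows that a moment condition does not suffice for Corollary 1(i).

The next result deals with the two remaining restrictions, namely the average over $n$ and the range of depths.

**Proposition 2** *Let $\eta<1/6$. In each of the following settings, there are two distributions with $\sup_{T'\ge1}\mathcal E_{T'}\le\ln4$ such that, for every estimator and every depth considered, the two probabilities of not being $\eta$-accurate add up to at least $1/2$:*

*(i) $n$ is fixed and $h\ge2$;*

*(ii) $T\ge1$ is fixed, probabilities are computed under $\mathbb P_T$, and $h\ge4T$.*

### 3.3 Exact minimax risk

Let $V_0$ be nonnegative, nondecreasing and satisfy **(A1)**, and let $0\le c_1<c_2$. Denote by $\mathcal F$ the class of distributions such that
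$$c_1[V_0(v)-V_0(u)]\le V(v)-V(u)\le c_2[V_0(v)-V_0(u)]\quad\text{for all }0<u<v.$$
The slope of a log-generalized Weibull tail is thus multiplied by an arbitrary measurable function with values in $[c_1,c_2]$. Given depths $h_1<h_2$ depending on $T$, define
$$R_T(\tilde Q,V):=\int_{h_1}^{h_2}\mathbb E_T\left[\left(\frac{\ln[\tilde Q_n(\beta)/Q(\beta)]}{h\,V_0'(\ln n)}\right)^2\right]\frac{dh}h .$$

**Theorem 4** *Assume that $h_1\to\infty$, $h_2/h_1\to\infty$ and $h_2/T\to0$ as $T\to\infty$. Then*
$$\lim_{T\to\infty}\ \sup_{\mathcal F}R_T(\hat Q,V)=\lim_{T\to\infty}\ \inf_{\tilde Q}\ \sup_{\mathcal F}R_T(\tilde Q,V)=\frac{(c_2-c_1)^2}2 .$$

The measure $dh/h$ is not normalized and its total mass tends to infinity, yet the total risk has a finite limit. The infimum includes estimators which know $V_0$, $\theta$, $c_1$, $c_2$, $h_1$ and $h_2$, whereas (4) uses none of them.

When **(A1)** does hold for the true distribution, no averaging is needed. The proof also gives $\ln[\hat Q_n(\beta)/Q(\beta)]=o_{\mathbb P}(hV'(\ln n))$ as $n\to\infty$, for every deterministic sequence of depths with $h\to\infty$ and $h=o(\ln n)$.

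## 4 Appendix: Proofs

### 4.1 Preliminary lemmas

We may assume that $X_i=\exp V(E_i)$, where the $E_i$ are independent standard exponential variables. For $0\le s\le\ln n$, let $\xi(s):=E_{n-\lfloor e^s\rfloor+1,n}$, so that $Z(s)=V(\xi(0))-V(\xi(s))$. The first lemma shows that sampling only displaces the argument of $V$ by an amount of order one.

**Lemma 2** *Let $D_n:=\sup_{0\le s\le\ln n}|\xi(s)-(\ln n-s)|$. Then $\mathbb P(D_n>x)\le Ce^{-x}$ for all $n\ge1$ and $x\ge0$.*

For a measure $\mu$ and an interval $I=[u,v)$ of positive finite mass, with halves $I^-$ and $I^+$, set
$$\delta(I):=\frac{|\mu(I^+)-\mu(I^-)|}{\mu(I)},\qquad\kappa(I):=\sup_{J=[u',v')\subset I}\left|\frac{\mu(J)}{\mu(I)}-\frac{|J|}{|I|}\right|.$$
Let $\mathcal D_i(I)$ be the partition of $I$ into $2^i$ equal half-open intervals.

**Lemma 3** *If all the intervals of $\mathcal D_l(I)$ have positive mass, then*
$$\kappa(I)^2\le C\Big(4^{-l}+\sum_{i=0}^{l-1}3^{-i}\sum_{J\in\mathcal D_i(I)}\delta(J)^2\Big).$$

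From (3), $\int_0^\infty w=\int_0^\infty p=1$ and
$$p(t)+w(t)\le C\min(t^{-1/2},t^{-3/2}). \tag{9}$$
The function $\psi(t):=\mathbf 1_{(0,1)}(t)-w(-t)\mathbf 1_{\{t<0\}}$ is therefore integrable, with integral zero.

**Lemma 4** *For every real $f\in L^2(\mathbb R)$,*
$$\int_0^\infty\!\!\int_{\mathbb R}\Big(\int_{\mathbb R}\psi(t)f(y+ht)\,dt\Big)^2dy\,\frac{dh}h=2\int_{\mathbb R}f^2 .$$

### 4.2 Proofs of main results

**Proof of Proposition 1 –** Assume $\mathcal E_T<\infty$, and fix $m$ and $r$ achieving the minimum in (2). Note that $\ln r\le\mathcal E_T$. Define $\mu$ on $[T/4,4T)$ by $\mu[u,v)=V(v)-V(u)$. Extend $\mu$, and the partition into $m$ blocks, to $\mathbb R$ with period $15T/4$. Write $\langle\cdot\rangle$ for the mean in $y$ over a period, and let
$$I(y,s):=[y-s,y+s),\qquad g(y,s):=\frac{\mu(I(y,s))}{2s},\qquad\Phi(s):=\langle\ln g(y,s)\rangle .$$

*Step 1: the entropy bounds the total imbalance.* Let $\bar g:=\sum_i\Delta_i/(mr)$. Jensen's inequality gives $\Phi(s)\le\ln\bar g$.

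If $s\ge r$, the interval $I(y,s)$ contains the $\lfloor2s/r\rfloor-1\ge2s/(3r)$ consecutive blocks which start at its first block boundary. Hence $g(y,s)$ is at least $1/(3r)$ times the geometric mean of their masses, and in particular is positive. When $y$ is uniform over a period, the index of the first of these blocks is uniform modulo $m$. Thus
$$\ln\bar g-\mathcal E_T-\ln3\le\Phi(s)\le\ln\bar g\qquad\text{for }s\ge r. \tag{10}$$

Let $s_0\in[r,2r)$ be $h_0$ times an integer power of $2$. Put $s_j:=2^js_0$ and, for $j\ge1$, $\phi_j:=\Phi(s_j)-\Phi(s_{j-1})$. The mean densities of $\mu$ on the two halves of $I(y,s_j)$ are $g(y,s_j)[1\pm\delta(I(y,s_j))]$, in some order. Translation invariance of $\langle\cdot\rangle$ and (10) yield
$$\phi_j=-\tfrac12\big\langle\ln[1-\delta(I(y,s_j))^2]\big\rangle\ge\tfrac12\big\langle\delta(I(y,s_j))^2\big\rangle,\qquad\sum_{j\ge1}\phi_j\le\mathcal E_T+\ln3. \tag{11}$$

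*Step 2: flatness and changes of slope.* Write $g_j:=g(y,s_j)$ and $\kappa_j:=\kappa(I(y,s_j))$. Lemma 3 with $l=j$ gives
$$\langle\kappa_j^2\rangle\le C\Big(4^{-j}+\sum_{i=0}^{j-1}(2/3)^i\phi_{j-i}\Big).$$
For $j\ge2$, let $x_j:=g_{j-1}/g_j\in(0,2)$ and $b_j:=-\ln[x_j(2-x_j)]\ge0$. Denote by $a_1g_j,\dots,a_4g_j$ the mean densities on the four quarters of $I(y,s_j)$. Then $x_j=(a_2+a_3)/2$ and $2-x_j=(a_1+a_4)/2$. It follows that $b_j\le-\frac12\sum_k\ln a_k$, and so $\langle b_j\rangle\le2(\phi_j+\phi_{j-1})$.

Moreover, with $t=|x_j-1|$, one has $b_j=-\ln(1-t^2)\ge t^2$, whence
$$|\ln x_j|\le-\ln(1-t)=b_j+\ln(1+t)\le b_j+\sqrt{b_j}. \tag{12}$$
Set $e_j:=\kappa_j^2+b_j$ for $j\ge2$, and $e_j:=0$ for the other integers. By (11), $\sum_j\langle e_j\rangle\le C(1+\mathcal E_T)$.

*Step 3: a maximal inequality over the scales.* Let $0<\lambda\le1/100$. Call $j\ge2$ good at $y$ if
$$\sum_{|i-j|\le l}e_i\le\lambda^2(2l+1)\quad\text{for all integers }l\ge0.$$
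By the weak-type Hardy–Littlewood inequality on $\mathbb Z$, at most $3\lambda^{-2}\sum_ie_i$ indices $j\ge2$ are not good. The mean of this number over $y\in[T,2T]$ is at most $C(1+\mathcal E_T)/\lambda^2$.

Let $j$ be good, $h=s_j$ and $g=g_j$. Given $s\ge8r$, choose $i\ge2$ with $s_{i-1}<s\le s_i$, and put $l=|i-j|$. Then $\kappa_i\le\lambda\sqrt{2l+1}$. By (12) and the Cauchy–Schwarz inequality, $|\ln(g_i/g)|\le2\lambda(2l+1)$. For $u\le v$ in $[y-s,y+s]$, we obtain
$$|\mu[u,v)-g(v-u)|\le4sg_i\kappa_i+2s|g_i-g|\le8\lambda gs\,(2l+1)e^{2\lambda(2l+1)}.$$
Since $4\lambda\le0.04<(\ln2)/8$ and $2^l\le2\max(s/h,h/s)$, the right-hand side is at most $C_1\lambda gsM(s/h)$ for an absolute constant $C_1\ge100$.

Take $\lambda=\varepsilon/C_1$. Every $h\in\mathcal H$ with $h^{1/4}\ge8r$ is some $s_j$ with $j\ge2$, and $(y,h)$ is $\varepsilon$-regular when this $j$ is good. The number of other depths in $\mathcal H$ is at most $1+4\log_2(8r)\le C(1+\mathcal E_T)$. ■

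**Proof of Theorem 1 –** Let $\varepsilon=c\eta$, where $c\le1/2$ is a small absolute constant chosen below. Write $y$ for the value of $Y$, so that $0\le\ln n-y\le1$, and let $d:=h^{1/4}$. We count $h\in\mathcal H$ as a failure in each of three cases:

- $h\notin[\varepsilon^{-8},\varepsilon^3T]$. There are at most $2+11\log_2(1/\varepsilon)$ such depths.
- $D_n+1>d$. By Lemma 2, the expected number of such depths is at most $C$.
- $(y,h)$ is not $\varepsilon$-regular. These depths are counted by Proposition 1.

The total expected number is within the bound (7). It remains to prove accuracy when none of these cases occurs.

For $0\le s\le L$, we then have $|\xi(s)-(y-s)|\le d$ and $\xi(s)\in[T/4,4T]$. If $s\ge d$, both $\xi(0)$ and $\xi(s)$ lie in $[y-2s,y+2s]$, so that (8) gives
$$|Z(s)-gs|\le2gd+C\varepsilon gsM(s/h)\qquad\text{for }d\le s\le L. \tag{13}$$
In particular, $Z(d)\le Cgd\,h^{1/8}$ and $Z(L)\le CgL(L/h)^{1/8}$. By (5),
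$$\Big|\ln\frac{\hat Q_n(\beta)}{X_{n,n}}-gh\Big|\le\int_0^\infty|Z(ht\wedge L)-ght|\,\frac{p(t)}t\,dt=:J_1+J_2+J_3,$$
where the integral is split at $d/h$ and $L/h$. Recall that $Z$ is nondecreasing and vanishes on $[0,\ln2)$. From (9) and (13),
$$\begin{aligned}
J_1&\le Z(d)\,w\Big(\frac{\ln2}h\Big)+gh\int_0^{d/h}p\le Cgh\cdot h^{-1/8},\\
J_2&\le2gd\,w(d/h)+C\varepsilon gh\int_0^\infty Mp\le Cgh\big(\sqrt{d/h}+\varepsilon\big),\\
J_3&\le Z(L)\,w(L/h)+gh\int_{L/h}^\infty p\le Cgh\,(h/L)^{3/8}.
\end{aligned}$$
Each bound is at most $C\varepsilon gh$, because $\varepsilon^{-8}\le h\le\varepsilon^3T$ and $L\ge T/2$. Applying (8) with $s=3h$ to the pairs $(y,\xi(0))$ and $(y,\ln n+th)$, we conclude that
$$|\ln\hat Q_n(\beta)-V(y)-gh|\le C\varepsilon gh,\qquad\sup_{0\le t\le2}|V(\ln n+th)-V(y)-tgh|\le C\varepsilon gh .$$
For $c$ small enough, these inequalities imply the first part of (6), as well as
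$$V(\ln n+(1-\eta)h)<\ln\hat Q_n(\beta)<V(\ln n+(1+\eta)h).$$
Since $x\ge Q(u)$ is equivalent to $S(x)\le u$, the second part of (6) follows. ■

**Proof of Theorem 2 –** Let $V_2(y):=\gamma y/2$ and $V_1:=V+V_2$. Take $m=\lfloor15T/4\rfloor$ in (2), so that $1\le r\le2$. For both $V_1$ and $V_2$, every increment is at least $\gamma r/2$ and the mean increment is at most $\gamma r$. Both entropies are therefore at most $\ln4$.

Build the three samples from the same $E_i$. By (4), the error $\ln[\hat Q_n(\beta)/Q(\beta)]$ is linear in $V$. The error for $V$ is thus the difference of the errors for $V_1$ and $V_2$. When these two estimates are $\eta$-accurate, its absolute value is at most $\eta[V(\ln n+h)-V(\ln n)+\gamma h]$. It suffices to apply Theorem 1 to $V_1$ and $V_2$. ■

**Proof of Corollary 1 –** Integrating (7) against $dh_0/h_0$ on $[1,2)$ shows that, with $h=T^U$, the probability of not being $\eta$-accurate is at most $C(1+\mathcal E_T)/(\eta^2\ln T)$. Together with Lemma 1, this proves (i).

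In case (ii), Markov's inequality gives $V(y)\le[y+\ln\mathbb E(X^\alpha)]/\alpha$. Hence $\gamma_T\le\gamma$ for some constant $\gamma>0$ and all $T\ge1$. For $1\le h\le T$,
$$\mathbb E_T\Big[\ln\frac{Q(\beta)}{Q(1/n)}\Big]\le\frac1T\int_T^{2T}[V(y+h+1)-V(y)]\,dy\le(h+1)\gamma_T\le2\gamma h .$$
The bracket in Theorem 2 is thus $O_{\mathbb P}(h)$. Integrating that theorem in the same way proves (ii). ■

**Proof of Theorem 3 –** Let $\zeta:=200\eta\le1/2$ and $\mathcal J\subset\{2,3,\dots\}$. To each interval $I=[k2^j,(k+1)2^j)$ with $k\ge1$ and $j\in\mathcal J$, attach an independent symmetric sign $\sigma_I$, and let $\chi_I:=\mathbf 1_{I^-}-\mathbf 1_{I^+}$. Define a random distribution by
$$V(y):=\int_0^y\prod_I\big(1+\zeta\sigma_I\chi_I(s)\big)\,ds,\qquad\mu:=dV .$$
At a point $s\ge1$, at most $\log_2s$ factors differ from one. Integrating out the finest factors first shows that the mass of a dyadic interval $J$ is $|J|$ times the product of the factors attached to intervals strictly containing $J$. In particular $V(2^l)=2^l$ for all $l\ge0$.

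*Entropy.* Let $\varphi(x):=x-1-\ln x$, which is convex and nonnegative. Take $m=\lfloor15T/4\rfloor$ in (2), and choose $l$ with $4T\le2^l<8T$. Using $\ln x\le x-1$ and then Jensen's inequality,
$$\mathcal E_T\le\ln2+\frac1m\sum_{i=1}^m\varphi(\Delta_i/r)\le\ln2+\frac4{15T}\int_0^{2^l}\varphi(V') .$$
The last integral equals $-\int_0^{2^l}\ln V'$, and each level $j\in\mathcal J$ contributes at most $-2^{l-1}\ln(1-\zeta^2)$ to it. Hence
$$\mathcal E_T\le\ln2+2\zeta^2\,\#\mathcal J. \tag{14}$$

*Failure at one depth.* Let $j\in\mathcal J$ and $2^j\le h<2^{j+1}$, with $h\le T/4$. Put $x:=\ln n+h$ and consider the event
$$x\bmod2^{j+2}\in\Big[\tfrac{13}42^j,\ \tfrac{15}42^j\Big]\qquad\text{and}\qquad E_{n,n}\le\ln n+1 .$$
The first condition holds when $Y+h$, modulo $2^{j+2}$, lies in a certain interval of length $2^{j-1}-1\ge2^{j-2}$. Since $2^{j+2}\le T$, it has probability at least $1/32$. Given $n$, the second has probability at least $1/2$.

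On this event, let $I\subset I'$ be the dyadic intervals of lengths $2^j$ and $2^{j+2}$ containing $x$. Then $x$ is in the middle half of $I$, the interval $I$ lies to the right of $\ln n+1$, and $[\ln n,x]\subset I'$. Reversing $\sigma_I$ changes neither the sample, nor $\mu(I)$, nor $\mu(I')$.

A quarter of $I$ separates $x$ from the nearest endpoint of $I$. Without the factor attached to $I$, this quarter has mass at least $(1-\zeta)\mu(I)/4\ge\mu(I)/8$. Also $\mu(I)\ge\mu(I')/16$. Reversing $\sigma_I$ therefore changes $V(x)=\ln Q(\beta)$ by at least
$$\zeta\mu(I)/4\ge\zeta\mu(I')/64>2\eta\,\mu(I').$$
For either sign, the tolerance in the first part of (6) is at most $\eta\mu(I')$. The estimator must fail for one of the two signs. Its probability of failure, averaged over all the signs, is thus at least $1/128$.

*Conclusion.* For (i), take $\mathcal J=\{\lfloor\log_2h\rfloor;\ h\in\mathcal H'\}$, sum over $\mathcal H'$, and choose signs for which the sum is at least its average. The entropy bound is (14).

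For (ii), take $\mathcal J=\{2,3,\dots\}$. Every realization satisfies $V(y)\le2y$, which gives the moment condition. Since $-\ln(1-\zeta)\le2\zeta\ln2$, it also satisfies $|\ln V'(s)|\le2\zeta\ln(s\vee1)$, which gives the condition on the increments. As $\mathbb P(4\le T^U\le T/4)\to1$, the reverse Fatou lemma along integer $T$ shows that the upper limit of the failure probability has mean at least $1/128$ over the signs. Some realization therefore has the stated property. ■

**Proof of Proposition 2 –** Take $V_1(y)=y$ and $V_2(y)=y+(y-x)_+$, with $x=\ln n+1$ in case (i) and $x=3T$ in case (ii). Their slopes lie in $[1,2]$, so their entropies are at most $\ln4$. Given $n$, the two samples coincide with probability at least $1-ne^{-x}\ge1/2$. The two values of $\ln Q(\beta)$ differ by $\ln n+h-x\ge h/2$, whereas the two tolerances in the first part of (6) add up to at most $3\eta h<h/2$. ■

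**Proof of Theorem 4 –** Put $c:=(c_1+c_2)/2$ and $\zeta:=(c_2-c_1)/2$. In this proof constants may depend on $V_0$, $c_1$ and $c_2$, and all estimates are uniform over $\mathcal F$.

Let $b(y):=V_0'(T)(y/T)^{\theta-1}$. By the uniform convergence theorem [2, Theorem 1.5.2], $V_0'/b\to1$ uniformly on $[T/4,4T]$. On this interval, $V$ is therefore Lipschitz and
$$V'=b\,(c+f)\ \text{ almost everywhere},\qquad|f|\le\zeta+o(1).$$

*Upper bound.* We may replace $V_0'(\ln n)$ by $b(Y)$ in the risk. By (4) and (9), one always has $|\ln[\hat Q_n(\beta)/Q(\beta)]|\le C\sqrt T\,V_0(4T+D_n)$. The function $V_0$ grows at most polynomially, and $1/b(Y)$ is bounded by a power of $T$. By Lemma 2, the event $\{D_n>T/4\}$ thus contributes $o(1)$ to the risk.

Assume $D_n\le T/4$, write $y$ for the value of $Y$, and let $z(s):=V(y)-V(y-s)$. All the arguments of $V$ involved lie in $[T/4,4T]$, so that
$$|Z(ht\wedge L)-z(ht\wedge(y/2))|\le Cb(y)(1+D_n).$$
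We use this bound in (5) for $t\ge(\ln2)/h$. For smaller $t$, we use $Z(ht)=0$ and $z(ht)\le Cb(y)ht$. With (9), this gives
$$\ln\frac{\hat Q_n(\beta)}{Q(\beta)}=\int_0^\infty z\big(ht\wedge(y/2)\big)\frac{p(t)}t\,dt-[V(y+h)-V(y)]+O\big(b(y)(1+D_n)\sqrt h\big).$$
By Fubini's theorem, the first two terms on the right add up to
$$-h\int_{-y/(2h)}^1\psi(t)V'(y+ht)\,dt .$$

Fix $\varepsilon\in(0,1/2)$. Let $f_\varepsilon$ equal $f$ on $[(1-\varepsilon)T,(2+\varepsilon)T]$ and zero elsewhere. For $h|t|\le\varepsilon T$, one has $f(y+ht)=f_\varepsilon(y+ht)$ and $b(y+ht)/b(y)=1+O(h|t|/T)$. Moreover $\int\psi=0$ and, by (9),
$$\int|\psi(t)|\min(1,h|t|/T)\,dt=O(\sqrt{h/T}).$$
Consequently,
$$\frac{\ln[\hat Q_n(\beta)/Q(\beta)]}{h\,b(y)}=-\int_{\mathbb R}\psi(t)f_\varepsilon(y+ht)\,dt+O_\varepsilon\Big(\sqrt{\frac hT}+\frac{1+D_n}{\sqrt h}\Big). \tag{15}$$
The mean square of the remainder, integrated against $dh/h$ on $[h_1,h_2]$, is $O_\varepsilon(h_2/T+1/h_1)=o(1)$. By Lemma 4, that of the main term is at most
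$$\frac2T\int f_\varepsilon^2\le2(1+2\varepsilon)(\zeta+o(1))^2 .$$
Applying Minkowski's inequality and letting $\varepsilon\to0$ yields $\limsup_T\sup_{\mathcal F}R_T(\hat Q,V)\le2\zeta^2$.

If $V$ itself satisfies **(A1)**, the same derivation gives (15) with $c=1$, $\|f\|_\infty\to0$ and $y=T=\ln n$. This proves the last assertion of Paragraph 3.3.

*Lower bound.* Let $K:=\ln(h_2/h_1)$ and $k(u):=(Ku)^{-1/2}\mathbf 1_{[h_1,h_2]}(u)$, so that $\int k^2=1$. Let $B$ be a two-sided Brownian motion, independent of $Y$ and of the $E_i$. Denote by $\mathcal B_x$ the completed $\sigma$-field generated by its increments before $x$. Consider a continuous version of the stationary Gaussian process $G(t):=\int k(t-u)\,dB(u)$, and put on $\mathcal F$ the prior
$$V(y):=\int_0^y\big(c+\zeta\operatorname{sgn}G(s)\big)\,dV_0(s).$$

Fix $A>0$, condition on $n$, and let $x:=\ln n+A$. The event $\{E_{n,n}\le x\}$ has probability at least $1-e^{-A}$. Given values of the $E_i$ in this event, the sample is $\mathcal B_x$-measurable. The Bayes mean squared error of any estimator of $V(\ln n+h)$ is therefore at least
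$$(1-e^{-A})\,\mathbb E\operatorname{Var}\big(V(\ln n+h)\mid\mathcal B_x\big). \tag{16}$$

For $s,t>0$, let
$$\rho(s,t):=\int_{\mathbb R}k(s-u)k(t-u)\,du,\qquad\rho_0(s,t):=\int_{-\infty}^0k(s-u)k(t-u)\,du .$$
The signs of two jointly Gaussian standard variables with correlation $\rho$ have covariance $(2/\pi)\arcsin\rho$. Apply this formula to $G(x+s)$ and $G(x+t)$. Apply it again after replacing, in $G(x+t)$ only, the increments of $B$ after $x$ by independent ones. Subtracting gives
$$\Gamma(s,t):=\mathbb E\operatorname{Cov}\big(\operatorname{sgn}G(x+s),\operatorname{sgn}G(x+t)\mid\mathcal B_x\big)=\frac2\pi\big[\arcsin\rho(s,t)-\arcsin\rho_0(s,t)\big].$$
This quantity is nonnegative. Also $V_0'(\ln n+s)/V_0'(\ln n)\to1$, uniformly in $n$ and $0\le s\le h_2$. Substituting $h=h_1e^{Kv}$, we deduce from (16) that, for every estimator,
$$\sup_{\mathcal F}R_T(\tilde Q,V)\ge(1-e^{-A})(1-o(1))\,\zeta^2\int_0^1\iint_{[0,1-A/h]^2}K\,\Gamma(hs,ht)\,ds\,dt\,dv. \tag{17}$$

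Fix $v\in(0,1)$ and $0<s<t<1$. As $K\to\infty$,
$$\rho_0(hs,ht)=\frac1K\int_0^\infty\frac{\mathbf 1\{s+u\ge e^{-Kv},\ t+u\le e^{K(1-v)}\}}{\sqrt{(s+u)(t+u)}}\,du\longrightarrow1-v,$$
and similarly
$$K\,[\rho-\rho_0](hs,ht)\longrightarrow\Lambda(s,t):=\int_0^{s\wedge t}\frac{du}{\sqrt{(s-u)(t-u)}}<\infty .$$
The mean-value theorem then shows that
$$K\,\Gamma(hs,ht)\longrightarrow\frac2\pi\,\frac{\Lambda(s,t)}{\sqrt{1-(1-v)^2}},$$
and the case $t<s$ is symmetric. Finally,
$$\frac2\pi\int_0^1\frac{dv}{\sqrt{1-(1-v)^2}}=1,\qquad\iint_{[0,1]^2}\Lambda=\int_0^1\big(2\sqrt{1-u}\big)^2du=2 .$$
By Fatou's lemma, the right-hand side of (17) has lower limit at least $2(1-e^{-A})\zeta^2$. Letting $A\to\infty$ gives the lower bound $2\zeta^2=(c_2-c_1)^2/2$. ■

### 4.3 Proofs of auxiliary results

**Proof of Lemma 1 –** Let $q:=\lceil1/r_0\rceil$. For large $T$, choose $m$ such that $qr_0\le r\le2qr_0$. Each $\Delta_i$ is bounded below by one increment $V(y+r_0)-V(y)$, and above by the sum of $2q$ such increments, all with $y\in[T/4,5T]$. The ratio $\max\Delta_i/\min\Delta_i$ is therefore $T^{o(1)}$ under **(A0)**. It is $O(1)$ in the second case, by the uniform convergence theorem. It remains to note that $\mathcal E_T\le\ln(\max\Delta_i/\min\Delta_i)+\ln r$. ■

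**Proof of Lemma 2 –** The variables $U_{i,n}:=\exp(-E_{n-i+1,n})$ are uniform order statistics, and $D_n\le\ln2+\max_i|\ln(nU_{i,n}/i)|$. Let $x\ge2$. A union bound gives
$$\mathbb P(U_{i,n}<e^{-x}i/n)\le\binom ni(e^{-x}i/n)^i\le e^{(1-x)i}.$$
If $e^xi/n<1$, let $N$ be binomial with parameters $n$ and $e^xi/n$. Then
$$\mathbb P(U_{i,n}>e^xi/n)=\mathbb P(N<i)\le e^i\,\mathbb E(e^{-N})\le\exp(i-e^xi/2)\le e^{(1-x)i}.$$
If $e^xi/n\ge1$, this probability is zero. Summing over $i\ge1$ and adjusting the constant concludes the proof. ■

**Proof of Lemma 3 –** By scaling, assume $I=[0,1)$ and $\mu(I)=1$. Let $\sigma^2$ be the expression in parentheses in the statement. Since $\kappa(I)\le1$, we may assume $\sigma\le1$. Let $q$ be the largest integer with $2^q\sigma\le1$. Then $0\le q\le l$, and $\delta(J)\le\sigma3^{i/2}$ for $J\in\mathcal D_i(I)$ and $i<q$. For $J\in\mathcal D_i(I)$ and $i\le q$, it follows that
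$$\mu(J)\le2^{-i}\prod_{i'=0}^{q-1}(1+\sigma2^{i'})\le e\,2^{-i}.$$
Let $F(x):=\mu[0,x)$, and let $F_i$ be its piecewise linear interpolation at the multiples of $2^{-i}$, so that $F_0(x)=x$. For $i<q$,
$$\|F_{i+1}-F_i\|_\infty=\frac12\max_{J\in\mathcal D_i(I)}\mu(J)\delta(J)\le\frac{e\sigma}2\Big(\frac{\sqrt3}2\Big)^i .$$
Monotonicity gives $\|F-F_q\|_\infty\le e2^{-q}\le2e\sigma$. Summing these bounds yields $\kappa(I)\le2\|F-F_0\|_\infty\le C\sigma$. ■

**Proof of Lemma 4 –** Write $\hat\psi(\omega):=\int\psi(t)e^{i\omega t}dt$. By Plancherel's theorem and a change of variable, the left-hand side equals
$$\|f\|_2^2\int_0^\infty|\hat\psi(\omega)|^2\,\frac{d\omega}\omega .$$
To evaluate this integral, let $H(u):=\int_u^\infty\psi(t)(t-u)^{-1/2}dt$. Clearly $H(u)=2\sqrt{1-u}$ on $(0,1)$ and $H(u)=0$ for $u\ge1$. The substitution $u=s/t$ in (3) gives
$$w(s)=\frac1\pi\int_0^1\frac{\sqrt t}{\sqrt s\,(t+s)}\,dt,$$
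which is the prediction kernel of [5] averaged over the horizon. For $x,t>0$,
$$\int_0^x\frac{ds}{\sqrt{s(x-s)}\,(t+s)}=\frac\pi{\sqrt{t(t+x)}} .$$
Hence, for $x>0$,
$$H(-x)=\int_0^1\frac{dt}{\sqrt{t+x}}-\int_0^x\frac{w(s)}{\sqrt{x-s}}\,ds=0 .$$
Since $\psi$ is integrable and vanishes on $(1,\infty)$, Fubini's theorem shows that, for $\operatorname{Re}z>0$,
$$\int H(u)e^{zu}du=\sqrt{\pi/z}\int\psi(t)e^{zt}dt .$$
Letting $z\to i\omega\neq0$ gives $|\hat H(\omega)|^2=\pi|\hat\psi(\omega)|^2/|\omega|$. A second application of Plancherel's theorem yields
$$\int_0^\infty|\hat\psi(\omega)|^2\,\frac{d\omega}\omega=\frac1\pi\int_0^\infty|\hat H(\omega)|^2d\omega=\int_0^14(1-u)\,du=2 .$$
■
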